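# On the Stable Existence of Central Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The central subspace of a regression is known to exist, whatever the response, when the predictor has a positive density on a convex support. In this article we extend that result from exactly sufficient to nearly sufficient subspaces. Suppose the marginals of the predictor up to dimension $d(d+1)$ are comparable to suitably scaled convex measures of tail index $\nu$, and some subspace of dimension at most $d$ has $L^q$ loss at most $\varepsilon$. Then a single subspace, with loss $O((\varepsilon/\eta)^\alpha)$, lies within distance $\eta$ of all such subspaces. Here $\alpha=a/(a+q)$ with $a=1+\min(\nu,1)$. The exponent is optimal for $d\ge2$, and the constant depends neither on the response nor on the number of predictors. For an arbitrary absolutely continuous predictor, we show that existence for every response is equivalent to a qualitative form of this stability. We also give necessary and, separately, sufficient conditions for exact existence when a singular component is added to a positive density on a convex support.

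## 1 Introduction

Let $Y$ be a real response and $X\in\mathbb R^p$ a random predictor, with law $\mathcal L_X$ and closed support $H_X$. Write $P_S$ for the orthogonal projection on a subspace $S$, and $Q_S=I-P_S$. If $Y\perp\!\!\!\perp X\mid P_SX$, then $S$ is a dimension-reduction subspace (DRS), and the plot of $Y$ against $P_SX$ is a sufficient view of the regression. If the intersection of all DRS's is again a DRS, it is called the central DRS and denoted by $S_{Y|X}$.

Chiaromonte and Cook (1997, Proposition 2.4) rest their theory of regression graphics on an existence theorem: absolute continuity and a convex support guarantee a central DRS for every response. The theorem has content only when some reduction is *exactly* sufficient. After a slight perturbation of the regression, the only DRS may be $\mathbb R^p$, although good low-dimensional views are still available. Do those views share a common core that is itself a good view? If they did not, two analysts could each lose almost nothing and still reach incompatible reductions.

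Our main result, Proposition 3.1, shows that such a core exists under a quantitative form of convexity, and determines how good it is. The rate is the same for log-concave predictors as for predictors with Cauchy tails, and deteriorates for heavier tails. The hypothesis involves only low-dimensional marginals, so $X$ itself may be singular. The classical theorem is recovered at zero loss.

Section 2 recalls earlier work and defines the loss of a view. Section 3 contains the results on stability, and Section 4 treats predictors with a singular component. Section 5 is a short discussion, and the proofs are collected in Section 6.

## 2 Sufficient and nearly sufficient views

### 2.1 Earlier results on the existence of $S_{Y|X}$

Building on Cook (1994, 1996), Chiaromonte and Cook (1997) gave the following result.

**Proposition 2.1** *If $H_X$ is convex and $X$ has a density that is positive almost everywhere on $H_X$, then $S_{Y|X}$ exists for every response.*

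Their statement does not mention positivity, but it is needed, as Example 3.17 of Berti, Pratelli and Rigo (2008) shows. Split $(0,1)$ into Borel sets $A$ and $A^c$, each of positive measure in every subinterval, and let $X$ be uniform on $(A\times A)\cup(A^c\times A^c)$. Then $H_X$ is a square. Yet $Y=1_A(X_1)=1_A(X_2)$ has both axes as DRS's, and is not independent of $X$.

Yin, Li and Cook (2008) weakened convexity to a connectedness condition on sections of the support, the M-set condition. Exact criteria for intersecting two conditional independence statements are given by Dawid (1980), Berti et al. (2008) and Peters (2015). All of these results are qualitative.

Two negative results suggest that a quantitative theory cannot be linear. Kenig (2023) showed that the intersection property admits no linear relaxation valid for all strictly positive distributions. Boman (1984) showed that sums of spaces of functions constant along given directions need not be closed in $L^q$, even on a smooth convex domain, once the dimension exceeds two.

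### 2.2 The loss of a view

Let $m(x)$ be the conditional law of $Y$ given $X=x$. We regard $m$ as a Borel map into a complete separable metric space $(\mathcal M,\rho)$ with $\rho\le1$. By default $\rho$ is the Lévy–Prokhorov distance, which accommodates every response. If the conditional laws have a common $\sigma$-finite dominating measure, all our bounds hold equally for the total variation and Hellinger distances. Fix $1\le q<\infty$.

**Definition 2.1** *The loss of a subspace $S$ is*
$$\ell(S)=\inf_g\big\|\rho\big(m(X),g(P_SX)\big)\big\|_q ,$$
*where $g$ ranges over Borel maps into $\mathcal M$. We call $S$ $\varepsilon$-sufficient if $\ell(S)\le\varepsilon$.*

The loss is at most one, and cannot increase when $S$ is enlarged. It vanishes exactly when $m(X)$ is almost surely a function of $P_SX$, that is, when $S$ is a DRS. To measure how far $T$ is from being contained in $S$, we use
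$$\sin(T,S)=\|Q_SP_T\|,$$
the largest distance from a unit vector of $T$ to $S$.

## 3 Propositions on stable existence

### 3.1 The rate of stability

As in the classical theory, conditions are placed on the predictor alone.

**Definition 3.1** *Let $\nu>0$ and $b\ge1$. A density $f$ on an $n$-dimensional Euclidean space is $(\nu,b)$-regular if $f_0/b\le f\le bf_0$ for a probability density $f_0$ such that*

1. *$f_0=\varphi^{-(n+\nu)}$, where $\varphi$ is convex with values in $(0,\infty]$;*
2. *the marginal density of $f_0$ along each unit vector has essential supremum in $[1/b,b]$.*

*We say that $X$ is $(\nu,b)$-regular up to dimension $n$ if $P_WX$ has such a density whenever $1\le\dim W\le n$.*

Condition 1 describes the $(-1/\nu)$-concave measures of Borell (1975), a class closed under marginalization. Thus, if $X$ has a $(\nu,b)$-regular density, so do all its marginals. Condition 2 only fixes the scale, and holds for some $b$ whenever condition 1 does (Lemma 6.2). The following are examples.

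- Log-concave densities with identity covariance are $(\nu,4)$-regular for every $\nu$. Their marginal suprema lie in $[1/\sqrt{12},1]$; for the upper bound see Lovász and Vempala (2007, Lemma 5.5).
- The spherical $t$ density with $\nu$ degrees of freedom is regular, with $b$ depending only on $\nu$.
- A density carried by a convex body, and bounded away from $0$ and $\infty$ on it, is regular for every $\nu$ and some $b$.
- The uniform law on the sphere of radius $\sqrt p$ is $(\nu,4)$-regular up to dimension $p-2$, since those marginals are log-concave.

Throughout, we set
$$a=1+\min(\nu,1),\qquad \alpha=\frac{a}{a+q}.$$

**Proposition 3.1** *Suppose $X$ is $(\nu,b)$-regular up to dimension $d(d+1)$. Take any response, any family $\mathcal S$ of subspaces of dimension at most $d$, any $S_0\in\mathcal S$ and any $\gamma>0$. Then there is a subspace $T$, with $\bigcap\mathcal S\subseteq T\subseteq S_0$, such that*
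$$\ell(T)\le3\ell(S_0)+C\gamma^{\alpha} \tag{1}$$
*and*
$$\sin(T,S)\le\frac{\ell(S)+\ell(S_0)}{\gamma}\qquad\text{for every }S\in\mathcal S. \tag{2}$$
*The constant $C$ depends only on $d,\nu,b$ and $q$.*

Let $\mathcal S$ consist of all $\varepsilon$-sufficient subspaces of dimension at most $d$, and take $\gamma=2\varepsilon/\eta$. This produces an approximate central subspace.

**Corollary 3.1** *Under the same assumption on $X$, let $\varepsilon,\eta\in(0,1]$, and suppose some subspace of dimension at most $d$ is $\varepsilon$-sufficient. Then there is a subspace $T$ with*
$$\ell(T)\le C(\varepsilon/\eta)^\alpha$$
*such that $\sin(T,S)\le\eta$ for every $\varepsilon$-sufficient $S$ of dimension at most $d$.*

The literal intersection would not serve here, since slightly tilted copies of a good subspace may intersect in $\{0\}$. It does serve for a well separated family. Put $T_0=\bigcap\mathcal S$ and
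$$\sigma=\min_{u\in S_0\cap T_0^\perp,\ |u|=1}\ \sup_{S\in\mathcal S}|Q_Su|,$$
with $\sigma=1$ if $S_0=T_0$. By compactness $\sigma>0$. If all members of $\mathcal S$ are $\varepsilon$-sufficient and $\gamma>2\varepsilon/\sigma$, then (2) forces $T=T_0$. We therefore have:

**Corollary 3.2** *Under the assumptions of Proposition 3.1, if all members of $\mathcal S$ are $\varepsilon$-sufficient, with $0\le\varepsilon\le1$, then*
$$\ell\Big(\bigcap\mathcal S\Big)\le C(\varepsilon/\sigma)^\alpha .$$

The exponent does not depend on how many subspaces are intersected. Iterating a bound for pairs would multiply it by $\alpha$ at each step.

Proposition 2.1 is the case $\varepsilon=0$, $d=p$. Indeed, for fixed $m$ the DRS's depend only on the null sets of $\mathcal L_X$, so we may replace $\mathcal L_X$ by a normal law restricted to $H_X$.

### 3.2 Optimality of the rate

**Proposition 3.2** *For every $\nu>0$ and $q\ge1$ there are $b,c>0$ and a predictor in $\mathbb R^3$, with a $(\nu,b)$-regular density, having the following property. Whenever $0<\varepsilon\le\eta\le1/5$, there are a binary response and two planes with*
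$$\ell(S_0)=0,\qquad \ell(S_1)\le\varepsilon,\qquad \sin(S_0,S_1)=3\eta,$$
*while $\ell(T)\ge c(\varepsilon/\eta)^\alpha$ for every $T$ of dimension at most one.*

Among planes, $\sin(\cdot,\cdot)$ is a metric. A subspace within $\eta$ of both $S_0$ and $S_1$ therefore has dimension at most one. Hence both corollaries are sharp, jointly in the loss and the angle, as soon as $d\ge2$, and so is the exponent in (1). For $\nu\ge1$ the predictor in the proof has three independent uniform coordinates.

### 3.3 Stability without convexity

If no rate is required, the mere existence of central DRS's is enough.

**Proposition 3.3** *Suppose $\mathcal L_X$ is absolutely continuous. The following are equivalent.*

1. *$S_{Y|X}$ exists for every response.*
2. *For each $\eta>0$ there is an $\varepsilon>0$, not depending on the response, such that every response admits an $\eta$-sufficient $T$ with $\sin(T,S)\le\eta$ for all $\varepsilon$-sufficient $S$.*

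Thus any condition on a predictor density that yields existence for all responses, such as convexity or the M-set condition, also yields existence that is uniformly stable.

## 4 Predictors with a singular component

Clipping or censoring a predictor moves mass onto lower-dimensional sets, and takes it outside the scope of Proposition 2.1. Write $\mathcal H^{p-1}$ for Hausdorff measure. We call a measure *rectifiable* if it is absolutely continuous with respect to $\mathcal H^{p-1}$ on a countable union of $C^1$ hypersurfaces. Such a measure has a normal direction at almost every point.

**Proposition 4.1** *Let $p\ge2$, and let $H_X$ be convex with non-empty interior. Suppose $\mathcal L_X=\lambda+\xi$, where $\lambda$ is equivalent to Lebesgue measure on $H_X$ and $\xi$ is singular.*

1. *Suppose $\xi$ vanishes on every Borel set whose projections on two distinct hyperplanes through the origin are Lebesgue null. Then $S_{Y|X}$ exists for every response.*
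2. *The hypothesis of part 1 holds if $\xi$ is rectifiable and, for each subspace of dimension $p-2$, the points whose normal lies in that subspace form a $\xi$-null set.*
3. *Suppose $\xi$ is carried by a set of $\sigma$-finite $\mathcal H^{p-1}$ measure and is not rectifiable. Then some binary response has no central DRS.*

For $p=2$ the condition on normals is vacuous. Among singular parts carried by sets of $\sigma$-finite length, rectifiability is then necessary and sufficient.

For $p=3$ the condition cannot simply be dropped. Mix a normal law with the uniform law on $\big((0,1)^2\cup(1,2)^2\big)\times\{0\}$, and let $Y$ indicate the first square. Both $(X_1,X_3)$ and $(X_2,X_3)$ determine $Y$, but $X_3$ does not.

As an application, let $Z$ be standard normal. If $Z$ is clipped radially, $X=Z\min(1,R/|Z|)$, then every response has a central DRS. If instead two of its coordinates are capped separately, a set of dimension $p-2$ receives positive mass, and some response has none.

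## 5 Discussion

The central subspace remains a meaningful target when sufficiency is only approximate, but at a price. In the proof, the price comes from thin sections of the predictor distribution, inside which two directions are hard to tell apart. Sections elongated by a factor $\kappa$ carry mass $O(\kappa^{-a})$. Edges of the support account for $\kappa^{-2}$, and tails for $\kappa^{-1-\nu}$.

We have not tracked the dependence of $C$ on $d$, and some dependence is unavoidable. Let $X$ be uniform on $[-\sqrt3,\sqrt3]^p$ and $v=p^{-1/2}(1,\dots,1)'$. Let $Y$ be binary with success probability $\Phi(v'X)$, where $\Phi$ is the normal distribution function. The midrange of the coordinates of $X$ is $O_P(1/p)$. So $-\sqrt p$ times the midrange of $P_{v^\perp}X$ equals $v'X+o_P(1)$. Hence $\ell(\mathrm{Span}(v))=0$ and $\ell(v^\perp)\to0$, while $\ell(\{0\})$ stays away from zero.

We leave open the right order of $C$ in $d$, and a complete criterion for rectifiable components with degenerate normals when $p\ge3$.

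## 6 Justifications

We write $|K|$ for volume and $B$ for the open unit ball. Constants $C,c>0$ depend only on the dimension in play and on $\nu,b,q$, and $\asymp$ means equality up to such constants.

### 6.1 Preliminary results

**Lemma 6.1**

1. *If $X,X'$ are conditionally independent and identically distributed given $P_SX$, then $\ell(S)\le\|\rho(m(X),m(X'))\|_q\le2\ell(S)$.*
2. *Replacing $m$ by $\tilde m$ changes $\ell(S)$ by at most $\|\rho(m(X),\tilde m(X))\|_q$. Changing $\mathcal L_X$ by $\tau$ in total variation changes $\ell(S)^q$ by at most $\tau$.*
3. *If $X$ has a density, then $\mathcal L_{LX}\to\mathcal L_X$ in total variation as the linear map $L$ tends to $I$, and $\ell(S)$ is continuous in $P_S$.*

**Proof:** Realize $X'$ as $\psi(P_SX,U)$ with $U$ independent of $X$. Fixing a suitable value of $U$ gives the first inequality in part 1. The second is the triangle inequality. Part 2 follows from the triangle inequality and $\rho\le1$.

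For part 3, convergence in total variation follows by approximating the density in $L^1$ with continuous functions of compact support. If $S_k\to S$, write $S_k=R_kS$ with orthogonal $R_k\to I$. The loss of $S_k$ for $(m,X)$ is the loss of $S$ for $(m\circ R_k,R_k^{-1}X)$. By Lusin's theorem, $m$ is uniformly continuous on a compact set of probability close to one. For large $k$, $R_kX$ also falls in that set with probability close to one. So $\|\rho(m(R_kX),m(X))\|_q\to0$, and part 2 applies. $\square$

**Lemma 6.2** *Let $f$ be $(\nu,b)$-regular on $\mathbb R^n$, and put $\beta=n+\nu$. After a translation and a dilation, $f\asymp\varphi^{-\beta}$ almost everywhere, where $\varphi$ is convex, has open sublevel sets, and satisfies*
$$\varphi\le C\ \text{ on }B,\qquad \varphi(x)\ge c(1+|x|). \tag{3}$$
*Moreover, condition 1 of Definition 3.1 implies condition 2 for some $b$.*

**Proof:** Set $\varphi=\infty$ on the boundary of its domain, which is a null set, and let $h=\inf\varphi$. Choose a ball $B'$ on which $\varphi\le M<\infty$. If $\varphi(x)\le\tau<1$, then $\varphi\le\tau(1+M)$ on $(1-\tau)x+\tau B'$. This gives $1\ge(1+M)^{-\beta}\tau^{-\nu}|B'|$, so $h>0$.

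The set $K=\{\varphi<2h\}$ is open, convex and of finite volume, hence bounded. By John's theorem, an affine change of variables gives $B\subseteq K\subseteq nB$. We keep the names $\varphi,h$ for the transformed density.

Pick $x_0$ with $\varphi(x_0)<3h/2$. If $\varphi(x)<\infty$ and $\tau=h/(2\varphi(x))$, then $x_0+\tau(x-x_0)\in K$. It follows that $1+|x|\le6n\varphi(x)/h$. Since $\varphi<2h$ on $B$ and $\int\varphi^{-\beta}=1$, we get $h\asymp1$. Thus (3) holds in the new variables, and all marginal suprema are $\asymp1$, with constants free of $b$.

Let $L$ be the linear part of the map back to the original variables. The original marginal supremum along a unit vector $u$ is $\asymp1/|L'u|$, which proves the last assertion. Under condition 2, all singular values of $L$ are therefore $\asymp1$, which proves the first. $\square$

### 6.2 The rate of stability

Given a basis $v_1,\dots,v_r$ of a space $V$, let $\pi_i:V\to V$ be the projection on $\mathrm{Span}(v_i)$ along the other basis vectors. Then $\sum_i\pi_i=I$.

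The next lemma is a Poincaré inequality for moves along the $v_i$. Related bounds for coordinate directions are due to Narayanan, Rajaraman and Srivastava (2022); see also Kook and Vempala (2026). We need a separate weight for each direction, and maps with values in a metric space. The proof adapts the classical argument of chaining inward from the boundary.

**Lemma 6.3** *Let $K\subset\mathbb R^r$ be open and convex, containing a ball of radius $s$ and contained in a ball of radius $\kappa s$. Let $m:K\to\mathcal M$ and $e_i:K\to[0,1]$ be Borel, with*
$$\rho(m(x),m(y))\le e_i(x)+e_i(y)\quad\text{whenever }x-y\in\mathrm{Span}(v_i).$$
*Put $e=\sum_i\|\pi_i\|e_i$. Then, for some $\mu\in\mathcal M$,*
$$\|\rho(m,\mu)\|_{L^q(K)}\le C\kappa\|e\|_{L^q(K)}.$$

**Proof:** If $H\subset\mathbb R^r$ is open, convex and inside a ball of radius $R$, then
$$|\{x\in H:\operatorname{dist}(x,H^c)\le u\}|\le CuR^{r-1}. \tag{4}$$
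Indeed, from such an $x$ one of the $2r$ coordinate steps of length $\sqrt r\,u$ leaves $H$, because the convex hull of their endpoints contains the closed ball of radius $u$. Fubini's theorem then gives (4).

By John's theorem, change variables affinely so that $2B\subseteq K\subseteq2rB$. The linear part of this change has condition number at most $r\kappa$. The transformed projections, still written $\pi_i$, have norms $N_i\ge1$ that are at most $r\kappa$ times the original ones.

Let $\delta(x)=\operatorname{dist}(x,K^c)$, a concave function on $K$. Partition $K$ into $L_0=\{\delta>1/2\}$ and $L_j=\{2^{-j-1}<\delta\le2^{-j}\}$, $j\ge1$. Fix $j$. We join $x\in L_j$ to $z\in B$ by a staircase that follows the segment $x_\tau=x+\tau(z-x)$.

Split $[0,1]$ into $I_j=[0,2^{-j}]$ and $I_l=[2^{-l-1},2^{-l}]$, $0\le l<j$. By concavity, $\delta(x_\tau)\ge2^{-l-1}$ for $\tau\in I_l$, $0\le l\le j$. For each $i$, divide $I_l$ into $M_i=\lceil12r^2N_i\rceil$ equal cells. As $\tau$ crosses $I_l$, let $\tau_i$ be the last point of the $i$th grid reached, updating one index at a time in case of ties.

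This yields a finite sequence of operators $A=\sum_i\tau_i\pi_i$, not depending on $(x,z)$. Each satisfies
$$\|A-\tau I\|\le\frac{2^{-l}}{12r}\quad\text{for some }\tau\in I_l .$$
The nodes $w=x+A(z-x)$ join the two ends of this piece of the segment, using $M_i$ moves parallel to $v_i$. Since $|z-x|\le3r$, we have $|w-x_\tau|\le2^{-l-2}$. Hence
$$|w-x|\le4r2^{-l},\qquad w\in\Lambda_l:=\{2^{-l-2}\le\delta\le6r2^{-l}\}.$$

We claim that each node map $(x,z)\mapsto w$ sends Lebesgue measure on $L_j\times B$ to a measure with density at most $C2^{l-j}$.

- If $l=j$ and $\tau\le1/2$, the singular values of $I-A$ exceed $1/4$. Change variables in $x$ for fixed $z$.
- Otherwise $\tau\ge2^{-l-1}$, and the singular values of $A$ exceed $2^{-l-2}$. Changing variables in $z$ bounds the density at $w$ by $2^{(l+2)r}\,|L_j\cap(w+4r2^{-l}\bar B)|$. By (4), applied to $K\cap(w+4r2^{-l}B)$, this is at most $C2^{l-j}$.

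Summing over the moves with Minkowski's inequality gives
$$\|\rho(m(x),m(z))\|_{L^q(L_j\times B)}\le C\kappa\sum_{l\le j}2^{-(j-l)/q}\|e\|_{L^q(\Lambda_l)} .$$
Each point lies in at most $C$ of the sets $\Lambda_l$. Young's convolution inequality therefore bounds the norm over $K\times B$ by $C\kappa\|e\|_{L^q(K)}$. Take $\mu=m(z)$ for a suitable $z$. $\square$

We now apply this on sections of the predictor distribution. The main work is to measure the sections on which it is ineffective.

**Lemma 6.4** *Let $Z$ have a $(\nu,b)$-regular density on $\mathbb R^n$. Let $v_1,\dots,v_r$ be a basis of a subspace $V\ne\{0\}$, and put $T=V^\perp$. Let $m,m_1,\dots,m_r$ be Borel maps into $\mathcal M$, with $m_i$ constant on lines parallel to $v_i$. Put $e=\sum_i\|\pi_i\|\rho(m,m_i)$. Then the loss of $T$ for $(m,Z)$ satisfies*
$$\ell(T)\le C\|e(Z)\|_q^{\alpha}.$$

**Proof:** It suffices to show that
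$$\ell(T)^q\le C\big(\kappa^q\|e(Z)\|_q^q+\kappa^{-a}\big)\qquad\text{for all }\kappa\ge1. \tag{5}$$
If $0<\|e(Z)\|_q\le1$, take $\kappa=\|e(Z)\|_q^{-q/(a+q)}$. If the norm is zero, let $\kappa\to\infty$. If it exceeds one, use $\ell\le1$.

*Level sets.* Normalize as in Lemma 6.2, with $\varphi\le C_0$ on $B$. For $j\ge0$ let $K_j=\{\varphi<\varphi(0)+2^jC_0\}$. By (3) and convexity, for a suitable version of $f$,
$$B\subseteq K_j\subseteq C2^jB,\qquad K_{j+1}\subseteq2K_j,\qquad f\asymp\sum_j2^{-j\beta}1_{K_j}.$$
Let $D_j=P_TK_j$. For $t\in T$, let $K_{j,t}=\{y\in V:t+y\in K_j\}$ and $w_j(t)=2^{-j\beta}|K_{j,t}|$.

Fix $t\in\bigcup_jD_j$, and let $j_1$ be the least $j\ge1$ with $t\in D_{j-1}$. On the section through $t$ we have $f\asymp\sum_{j\ge j_1}2^{-j\beta}1_{K_{j,t}}$.

For $j\ge j_1$ and $l\ge0$, contraction by the factor $2^{-l-1}$ toward a point of $K_{j_1-1,t}$ maps $K_{j+l,t}$ into $K_{j,t}$, by convexity of $\varphi$. Since $\beta-r\ge\nu$,
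$$|K_{j+l,t}|\le2^{(l+1)r}|K_{j,t}|,\qquad w_{j+l}\le2^r2^{-l\nu}w_j. \tag{6}$$

*The bound on one section.* Put $s_j=2^j/\kappa$. Call a level $j\ge j_1$ *thin* at $t$ if $K_{j,t}$ has inradius less than $s_j$. Let $J\le\infty$ be the first thin level, and write $E_j=2^{-j\beta/q}\|e\|_{L^q(K_{j,t})}$.

For $j_1\le j<J$, Lemma 6.3 with $e_i=\rho(m,m_i)$ gives $\mu_j\in\mathcal M$ such that
$$2^{-j\beta/q}\|\rho(m,\mu_j)\|_{L^q(K_{j,t})}\le C\kappa E_j .$$
Comparing two consecutive bounds on the smaller set, and using (6), gives $w_j^{1/q}\rho(\mu_{j-1},\mu_j)\le C\kappa E_j$ for $j_1<j<J$. By the triangle inequality and (6) again,
$$2^{-j\beta/q}\|\rho(m,\mu_{j_1})\|_{L^q(K_{j,t})}\le C\kappa\sum_{i=j_1}^j2^{-(j-i)\nu/q}E_i .$$
Sum the $q$th powers over $j<J$ by Young's inequality. For $j\ge J$, use $\rho\le1$ and $\sum_{j\ge J}w_j\le Cw_J$. With $\mu_{j_1}$ arbitrary if $J=j_1$, we obtain
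$$\int_{t+V}\rho(m,\mu_{j_1})^qf\le C\kappa^q\int_{t+V}e^qf+C\sum_{j\text{ thin at }t}w_j(t).$$

Let $Z,Z'$ be conditionally independent copies given $P_TZ$. On each section, bound $\rho(m(Z),m(Z'))$ by passing through $\mu_{j_1}$, and then integrate the resulting estimate over $t$. By Lemma 6.1,
$$\ell(T)^q\le C\kappa^q\|e(Z)\|_q^q+C\Theta,\qquad \Theta=\sum_{j\ge1}\int_{G_j}w_j(t)\,dt,$$
where $G_j\subseteq D_{j-1}$ is the set of $t$ at which $j$ is thin. This set is Borel, because the inradius of $K_{j,t}$ is concave on $D_j$.

*The mass of the thin levels.* Let $h=\dim T$; if $h=0$, volume on $T$ is the unit point mass. By (4), $|K_{j,t}|\le C2^{jr}/\kappa$ for $t\in G_j$. Hence
$$\Theta\le\frac C\kappa\sum_{j\ge1}2^{-j\nu}\,2^{-jh}|G_j|. \tag{7}$$
Since $|G_j|\le C2^{jh}$, the terms of the sum with $s_j>1/4$ contribute at most $C\kappa^{-\nu}$.

Now let $s_j\le1/4$. As $(1-s_j)K_j+s_jB\subseteq K_j$, the level $j$ is not thin at any $t\in(1-s_j)D_j$. Thus
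$$G_j\subseteq D_{j-1}\setminus(1-s_j)D_j .$$
This set is empty if $h=0$. If $h\ge1$, let $R_j$ be the radial function of $D_j$ and put $u_j=(2^{-j}R_j)^h$. Since $R_{j-1}\le R_j\le2R_{j-1}$, the sequence $u_j$ is non-increasing on every ray.

On a ray that meets $G_j$ we have $R_j\le\frac43R_{j-1}$. There $u_j\le\frac23u_{j-1}$, and so
$$2^{-jh}\big(R_{j-1}^h-(1-s_j)^hR_j^h\big)\le hs_ju_{j-1}\le3hs_j(u_{j-1}-u_j).$$
Integrate in polar coordinates, and put $U_j=2^{-jh}|D_j|$. We get
$$2^{-jh}|G_j|\le3hs_j(U_{j-1}-U_j).$$
For these $j$ we have $2^{-j\nu}s_j\le\kappa^{-\min(\nu,1)}$. The differences $U_{j-1}-U_j$ are non-negative and sum to at most $U_0\le C$. The whole sum in (7) is therefore at most $C\kappa^{-\min(\nu,1)}$. This gives $\Theta\le C\kappa^{-a}$, and proves (5). $\square$

**Proof of Proposition 3.1:** We select directions by a weighted form of Auerbach's maximal volume argument. Fix $\zeta>0$ and put
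$$\omega(S)=\frac{\ell(S)+\ell(S_0)+\zeta}{2\gamma}.$$
Call $(S,v)$ admissible if $S\in\mathcal S$ and $v$ is a unit vector of $S_0+S$ orthogonal to $S$. Give a list of admissible pairs $(S_1,v_1),\dots,(S_k,v_k)$ the score
$$\frac{\mathrm{vol}_k(P_{S_0}v_1,\dots,P_{S_0}v_k)}{\omega(S_1)\cdots\omega(S_k)},$$
where the numerator is the volume of the spanned parallelepiped. The empty list has score one. The scores vanish for $k>d$, and they are bounded because $\zeta>0$.

Choose a list whose score is at least half the supremum, and set
$$T=S_0\cap v_1^\perp\cap\dots\cap v_k^\perp .$$
Then $\bigcap\mathcal S\subseteq T\subseteq S_0$.

Appending an admissible $(S,v)$ multiplies the score by $|P_Tv|/\omega(S)$. Hence $|P_Tv|\le2\omega(S)$. For a unit $u\in T$ with $Q_Su\neq0$, apply this to $v=Q_Su/|Q_Su|$. We get $|Q_Su|=u'v\le|P_Tv|$, and so
$$\sin(T,S)\le2\omega(S)\qquad\text{for all }S\in\mathcal S. \tag{8}$$

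Let $\sigma_i$ be the distance from $P_{S_0}v_i$ to the span of the other projected vectors. Deleting the $i$th pair multiplies the score by $\omega(S_i)/\sigma_i$. Hence $\omega(S_i)\le2\sigma_i$.

For $0\le i\le k$, choose $m_i=g_i\circ P_{S_i}$ with $\|\rho(m(X),m_i(X))\|_q\le\ell(S_i)+\zeta/2$. For $i\ge1$ we then have
$$\|\rho(m_0(X),m_i(X))\|_q\le2\gamma\omega(S_i)\le4\gamma\sigma_i .$$

Suppose $k\ge1$. All the $m_i$ are functions of $P_WX$, where $W=S_0+\dots+S_k$ has dimension at most $d(d+1)$. The vectors $v_1,\dots,v_k$, together with a basis of $W\cap S_0^\perp$, form a basis of $V=W\cap T^\perp$. Applying $P_{S_0}$ to an expansion in this basis shows that $\|\pi_i\|\le1/\sigma_i$ for $i\le k$.

Apply Lemma 6.4 to $Z=P_WX$ and the map $m_0$. Use $m_i$ for the direction $v_i$. For the remaining directions use $m_0$ itself, which is constant along them. Then $\|e(Z)\|_q\le4d\gamma$, and by Lemma 6.1
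$$\ell(T)\le\ell(S_0)+\zeta/2+C\gamma^\alpha . \tag{9}$$
This is also true when $k=0$, since then $T=S_0$.

Finally, let $\zeta\to0$ along a sequence for which the subspaces $T_\zeta$ converge, say to $T$. The inclusions persist, and (8) becomes (2). Let $\tilde m$ be any function of $P_{S_0}X$. As $P_{S_0}X$ has a density, the loss for $\tilde m$ is continuous on subspaces of $S_0$. By Lemma 6.1,
$$\ell(T)\le\liminf\ell(T_\zeta)+2\|\rho(m(X),\tilde m(X))\|_q .$$
Taking the infimum over $\tilde m$ and using (9) gives (1). $\square$

### 6.3 Optimality of the rate

**Proof of Proposition 3.2:** We use orthonormal coordinates $(x,y,t)$ and a parameter $0<\delta\le1/2$.

- If $\nu\ge1$, let $X$ be uniform on the unit cube, with $x=X_1$, $y=(X_2-X_3)/\sqrt2$ and $t=(X_2+X_3)/\sqrt2$. For $t<1/2$ the cube coincides with the wedge $0<x<1$, $|y|<t$. Put $D(x,t)=(x,t/\delta)$ and $y_0=\delta/8$.
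- If $\nu<1$, let $X$ have density proportional to $(1+x+t)^{-3-\nu}$ on $x>0$, $t>0$, $|y|<1$. Put $D(x,t)=(\delta x,\delta t)$ and $y_0=1$.

Both densities are regular, by Lemma 6.2. On $\mathbb R^2$ let $\chi(u)=\big(1-8|u-(\tfrac12,\tfrac12)|\big)_+$, and define
$$\Pr(Y=1\mid X)=\tfrac12+\tfrac14\chi(D(x,t)).$$
For success probabilities in $[\frac12,\frac34]$, each of the three metrics of Section 2.2 is comparable to the difference of the probabilities.

Let $S_0$ be the $(x,t)$-plane, so that $\ell(S_0)=0$. Let $S_1$ be spanned by $(\cos\theta,\sin\theta,0)$ and $(0,0,1)$, where $\sin\theta=3\eta$. To bound $\ell(S_1)$, replace $x$ by $x+y\tan\theta$ in the success probability.

The resulting error is at most $2\delta\tan\theta$. In the first case it vanishes unless $t<\delta$, and in the second unless $t>3/(8\delta)$. Either event has probability at most $C\delta^a$. Thus
$$\ell(S_1)\le C\eta\,\delta^{1+a/q}.$$

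Now let $\dim T\le1$. Choose $w$ in the $(x,t)$-plane with $w\perp T$ and $|Dw|=1/4$. Let $\Omega=\{\chi(D(x,t))\ge\frac12,\ |y|<y_0\}$. Both $\Omega$ and $\Omega+w$ lie in the support, because on them both coordinates of $D(x,t)$ belong to $[\frac3{16},\frac{13}{16}]$.

The success probability is at least $\frac58$ on $\Omega$, and equals $\frac12$ on $\Omega+w$. Since $P_Tz=P_T(z+w)$, the triangle inequality gives
$$\ell(T)^q\ge c\int_\Omega\min\{f(z),f(z+w)\}\,dz\ge c\delta^a .$$
For the last step, $|\Omega|\asymp\delta^2$ and $f=1$ in the first case. In the second, $|\Omega|\asymp\delta^{-2}$ and $f\asymp\delta^{3+\nu}$ on both sets.

Take $\delta=c_1(\varepsilon/\eta)^{q/(a+q)}$, with $c_1$ small enough that $\ell(S_1)\le\varepsilon$. Then $\ell(T)\ge c(\varepsilon/\eta)^\alpha$. $\square$

### 6.4 Stability without convexity

We use Halperin's (1962) theorem: for orthogonal projections $E_1,\dots,E_r$ in a Hilbert space, $(E_r\cdots E_1)^k$ converges strongly to the projection on the intersection of their ranges. The link between such intersections and Gibbs sampling is developed in Berti et al. (2008).

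**Proof of Proposition 3.3:** Assume statement 2. For a given response, take $\eta\to0$ and a limit $T$ of the corresponding subspaces. By Lemma 6.1, $\ell(T)=0$. Also $T$ lies in every DRS, so it is central.

Now assume statement 1. Fix linearly independent $v_1,\dots,v_r$, with span $V$, and let $T=V^\perp$. We first show that for each $\eta>0$ there is an $\varepsilon>0$ such that, for all Borel $m$,
$$\max_i\ell(v_i^\perp)\le\varepsilon\quad\Longrightarrow\quad\ell(T)\le\eta. \tag{10}$$

Let $E_i$ be conditional expectation given $P_{v_i^\perp}X$, acting on $L^2(\mathcal L_X)$. If $\psi$ lies in all their ranges, each $v_i^\perp$ is a DRS for the response $\psi(X)$. By statement 1, so is $T$, and $\psi(X)$ is a function of $P_TX$. Hence $(E_r\cdots E_1)^k$ converges strongly to conditional expectation given $P_TX$.

Starting from $X^{(0)}=X$, redraw the point from its conditional law along $v_1,\dots,v_r$ in turn. On the null set of lines where that law is undefined, use a normal step. Let $X^{(k)}$ be the point after $k$ sweeps; it has law $\mathcal L_X$. Let $\Lambda$ be the law of a pair $(X,X')$ of conditionally independent copies given $P_TX$.

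Given $X=x$, the point $X^{(1)}$ has a Lebesgue density on $x+V$. Moreover, the density of $X$ is almost surely positive at $X^{(1)}$. So $(X,X^{(1)})$ has a density $h_1$ with respect to $\Lambda$.

A redraw along $v_i$ replaces a density by its conditional expectation under $\Lambda$ given $(X,P_{v_i^\perp}X')$. This operation is a contraction of $L^1(\Lambda)$. For bounded $\phi,\psi$ it sends $\phi(X)\psi(X')$ to $\phi(X)(E_i\psi)(X')$. On such products, repeated sweeps therefore converge to conditional expectation given $X$. These products span a dense subspace, so the same holds on all of $L^1(\Lambda)$.

Consequently the density $h_k$ of $(X,X^{(k)})$ tends in $L^1(\Lambda)$ to $E_\Lambda(h_1\mid X)=1$. Applying Lemma 6.1 to $T$ and to each of the $kr$ redraws gives
$$\ell(T)^q\le(2kr\varepsilon)^q+\|h_k-1\|_{L^1(\Lambda)} .$$
Since $h_k$ does not depend on $m$, this proves (10).

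Next, $\varepsilon$ can be chosen locally uniformly in the vectors. A nearby system has the form $Lv_1,\dots,Lv_r$ with $L$ near $I$. The losses in (10) for that system and $(m,X)$ equal the losses for the original system and $(m\circ L,L^{-1}X)$. By Lemma 6.1, if $\varepsilon$ serves the original system at level $\eta/2$, then $\varepsilon/2$ serves all nearby systems at level $\eta$.

Consider systems of unit vectors, each at distance at least $\eta$ from the span of its predecessors. For each $r\le p$ they form a compact set, so a single $\varepsilon$ serves them all.

Given a response, take a maximal system of this kind with $\ell(v_i^\perp)\le\varepsilon$ for all $i$. Let $T$ be the orthogonal complement of its span, with $T=\mathbb R^p$ if the system is empty. Then $\ell(T)\le\eta$.

If $S$ is $\varepsilon$-sufficient and $v\perp S$ is a unit vector, then $\ell(v^\perp)\le\varepsilon$. Maximality gives $|P_Tv|<\eta$. Hence $\sin(T,S)=\|P_TQ_S\|\le\eta$. $\square$

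### 6.5 Singular components

**Proof of Proposition 4.1:** *Part 1.* It suffices to show that $T=S_1\cap S_2$ is a DRS whenever $S_1,S_2$ are DRS's and neither contains the other. Write $m=g_i\circ P_{S_i}$, $\mathcal L_X$-almost everywhere. Proposition 2.1, applied to the normalized $\lambda$, gives $m=g\circ P_T$, $\lambda$-almost everywhere. Thus the sets
$$N_i=\{x\in H_X:g_i(P_{S_i}x)\ne g(P_Tx)\}$$
are Lebesgue null.

Choose non-parallel $v_i\perp S_i$. The set $N_i$ is a union of entire chords of $H_X$ parallel to $v_i$. These chords have positive length over the interior of the convex set $P_{v_i^\perp}H_X$, whose boundary is null. By Fubini's theorem, $P_{v_i^\perp}N_i$ is null. Hence $\xi(N_1\cap N_2)=0$. At $\mathcal L_X$-almost every other point $m=g\circ P_T$, so $T$ is a DRS.

*Part 2.* On a $C^1$ hypersurface, projection along $v$ is a local diffeomorphism wherever the normal is not orthogonal to $v$. For a rectifiable measure, this implies:

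$(*)$ almost every point that projects into a given null subset of $v^\perp$ has its normal orthogonal to $v$.

If a set has null projections along non-parallel $v_1$ and $v_2$, almost all its points thus have normals in $v_1^\perp\cap v_2^\perp$. This subspace has dimension $p-2$, so the set is $\xi$-null.

*Part 3.* We use two standard facts (Mattila, 1995, Chapters 15 and 18). First, a Borel set of finite $\mathcal H^{p-1}$ measure splits into a purely unrectifiable set and a set covered, up to an $\mathcal H^{p-1}$-null set, by countably many $C^1$ hypersurfaces. Second, by the Besicovitch–Federer theorem, the purely unrectifiable part has null projection on almost every hyperplane.

Apply these facts to countably many pieces of the carrier of $\xi$. On the resulting hypersurfaces, take the Lebesgue decomposition of $\xi$ with respect to $\mathcal H^{p-1}$. Collect the unrectifiable pieces and the $\mathcal H^{p-1}$-null sets so obtained into a Borel set $N$. Then $N$ has null projection on almost every hyperplane, and $\xi$ is rectifiable off $N$. By hypothesis $0<\mathcal L_X(N)<1$.

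By Fubini's theorem, for almost every $v$ the rectifiable part gives no mass to points with normal orthogonal to $v$. Choose such a $v$ for which $P_{v^\perp}N$ lies in a null Borel set $A\subset v^\perp$. By $(*)$ and the absolute continuity of $\lambda$,
$$Y:=1_N(X)=1_A(P_{v^\perp}X)\quad\text{almost surely.}$$
So almost every hyperplane is a DRS for $Y$. These hyperplanes intersect in $\{0\}$, which is not a DRS. $\square$
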